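# Unique sparse Hessian approximations from the fewest possible optimization steps, for almost all data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fletcher, Grothey and Leyffer fit a sparse symmetric matrix $B$ to secant conditions $B\Delta=\Gamma$ by least squares. They prove that the fit is unique if certain sets of rows of $\Delta$ are linearly independent, and this remains an assumption on the steps of the optimization method. We remove the assumption for almost all data. We also reduce the number of steps to $m^*$, the least number for which any $\Delta$ gives uniqueness. For some patterns the earlier theorem needs $2m^*-2$ steps.

The result covers line search and trust region methods which keep their difference pairs, make the least change to $B$, and solve a positive definite shifted system for each step. It holds in exact arithmetic for every pattern and every continuously differentiable objective, for almost every initial matrix and added linear term. On a strictly convex quadratic with the given pattern, the method with unit steps terminates within $m^*+1$ steps from almost every initial point and matrix. Conversely, on almost every such quadratic, no method using gradients can find the minimizer before its steps determine the Hessian. The count $m^*+1$ is therefore exact.

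**Keywords:** sparse Hessian, multiple secant conditions, quadratic termination, generic completion rank

## 1 Introduction

Consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),$$

where gradients are available and the Hessian is known to vanish in a symmetric set $\mathcal S$ of positions. Let $\Omega$ be the space of real symmetric matrices which vanish on $\mathcal S$. Diagonal positions may belong to $\mathcal S$.

Fletcher, Grothey and Leyffer [8] collect $m$ steps in the columns of $\Delta$ and the corresponding gradient differences in the columns of $\Gamma$. They estimate the Hessian by solving

$$\text{(CPP)}\qquad \underset{B\in\Omega}{\text{minimize}}\ \|B\Delta-\Gamma\|_F^2 .$$

The solutions form a coset of

$$N(\Delta)=\{V\in\Omega: V\Delta=0\}.$$

The normal equations involve $K=\Delta\Delta^T\otimes I+I\otimes\Delta\Delta^T$, whose quadratic form on $\Omega$ is $2\|V\Delta\|_F^2$. Thus $K$ is positive definite on $\Omega$ exactly when $N(\Delta)=\{0\}$.

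The main theorem of [8] gives a sufficient condition for this. Order the variables, and let $\mathcal T_j^\perp=\{i\ge j:(i,j)\notin\mathcal S\}$. If for each $j$ the rows of $\Delta$ indexed by $\mathcal T_j^\perp$ are linearly independent, then $K$ is positive definite on $\Omega$. The condition needs at least

$$m_0=\min_{\text{orderings}}\ \max_j|\mathcal T_j^\perp|$$

steps. Quadratic termination is deduced in [8] on the assumption that the steps satisfy it.

The smallest number of steps that could possibly suffice is

$$m^*=\min\{m: N(\Delta)=\{0\}\text{ for some }\Delta\in\mathbb R^{n\times m}\}\le m_0 .$$

Much is known when the directions can be chosen freely. Almost every $\Delta\in\mathbb R^{n\times m^*}$ then gives uniqueness (e.g. Otto [15]). For patterns with a full diagonal, $m^*$ is the generic completion rank, which Gross and Sullivant [11] express through generic rigidity. Their work gives $m^*\le4$ for planar patterns, for which $m_0$ can be 6. Recent results on generic rigidity characterize the case $m^*\le4$ (Jackson and Tanigawa [12]) and treat sparse random patterns (Peled [16]). Musco and Ramesh [13] bound the number of chosen matrix–vector products needed for sparse approximation.

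These results do not apply to the steps of an optimization method, although reusing those steps is the purpose of [8] and of the later work of Fowkes, Gould and Scott [9]. On a given function, the steps depend on the $n+\dim\Omega$ numbers in the initial point and matrix, while $\Delta$ has $nm^*$ entries. For a tridiagonal pattern with one dense $5\times5$ diagonal block, the two counts are $3n+5$ and $5n$. The matrices $\Delta$ that occur might therefore all be exceptional. To our knowledge, the termination bounds available without an assumption on the steps are of order $n$, as for the dense methods of Barnes [1] and of Gay and Schnabel [10].

We show that the method's own steps are almost always as informative as the best freely chosen directions.

* For the line search and trust region methods of Section 2.2, $K$ is positive definite on $\Omega$ after $m^*$ steps. This holds for every $f\in\mathcal C^1$, for almost every initial matrix and added linear term (Theorem 1).
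* The same holds for linearly independent Krylov steps, on almost every quadratic with Hessian in $\Omega$ (Theorem 2).
* With unit steps, the linear term can be dropped, for almost every starting point, if $f$ is a polynomial with a stationary point whose Hessian is positive definite and lies in $\Omega$. On almost every quadratic with Hessian in $\Omega$, any fixed positive definite initial matrix in $\Omega$ can be used (Theorem 3).
* On almost every strictly convex quadratic with Hessian in $\Omega$, positive definiteness of $K$ on $\Omega$ is necessary for termination of any method using gradients (Theorem 4).

The theorem of [8] applies to each individual $\Delta$ that passes its test, whereas our statements allow a null set of exceptional data. An example shows that such a set cannot be avoided.

Section 2 contains the results and proofs. Section 3 shows that the symmetry of the matrices is essential. Section 4 comments on implementation and on what remains open.

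## 2 Sparse Hessian approximations

The proofs in this section use only that $\Omega$ is a linear space of real symmetric matrices. "Almost all" and "null" refer to Lebesgue measure on the affine space in question; in dimension zero, null means empty.

We use some standard facts from [2]. A proper algebraic subset of an affine space is null. A semialgebraic set is a finite union of smooth manifolds. Semialgebraic maps do not increase dimension, and the dimension of the domain is at most that of the image plus the largest dimension of a fibre. We also use that a smooth map between manifolds of equal dimension takes null sets to null sets.

### 2.1 Key idea

For a subspace $N\subseteq\Omega$ and a vector $y$, write

$$Ny=\{Vy:V\in N\},\qquad N_y=\{V\in N:Vy=0\}.$$

Let $Z(N)$ be the common null space of the matrices in $N$, and let $R(N)$ be the sum of their ranges. By symmetry,

$$R(N)=Z(N)^\perp. \tag{1}$$

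Call $y$ *regular* for $N$ if it maximizes $\dim Ny$, or equivalently minimizes $\dim N_y$. The regular vectors form the complement of a proper algebraic set.

Suppose that $N$ is the part of the Hessian which is still undetermined. By (1), only the component of the next step in $R(N)$ affects what that step reveals. We shall show that the data can be varied so as to move this component freely while all earlier steps stay fixed. The required freedom comes from the following known lemma. Its argument goes back to Flanders [7]; see also Brešar and Šemrl [4].

**Lemma 1** *If $y$ is regular for $N$, then $R(N_y)\subseteq Ny$.*

**Proof:** Choose $V_1,\dots,V_s\in N$ so that $V_1y,\dots,V_sy$ is a basis of $Ny$. Let $V\in N_y$ and $u\in\mathbb R^n$. For $t\ne0$, the $s+1$ vectors

$$V_1(y+tu),\ \dots,\ V_s(y+tu),\ Vu=t^{-1}V(y+tu)$$

lie in $N(y+tu)$, so they are linearly dependent. Letting $t\to0$ gives $Vu\in Ny$. □

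Let $\nu_j$ be the least value of $\dim N(\Delta)$ over all $n\times j$ matrices. Call a matrix with $k\le m^*$ columns *optimal* if it can be completed to an $n\times m^*$ matrix whose first $j$ columns attain $\nu_j$ for every $j\le m^*$. In particular, an optimal matrix with $m^*$ columns makes $K$ positive definite on $\Omega$.

**Lemma 2**

*(a) For each $k\le m^*$, the optimal $n\times k$ matrices form the complement of a proper algebraic set.*

*(b) Let $\Delta$ be optimal with $k<m^*$ columns and put $N=N(\Delta)$. Let $\mathcal E$ be the set of $d$ for which $[\Delta\ d]$ is not optimal. Then $\mathcal E=\mathcal E_0+Z(N)$, where $\mathcal E_0$ is a proper algebraic subset of $R(N)$ which is invariant under nonzero scaling.*

*(c) In the setting of (b), if $d\notin\mathcal E$ then $R(N_d)\subseteq Nd$.*

**Proof:** Let $p_j$ be the sum of the squares of the minors of order $\dim\Omega-\nu_j$ of the linear map $V\mapsto V[\delta^{(1)}\dots\delta^{(j)}]$ on $\Omega$. Then $p=p_1\cdots p_{m^*}$ is a nonzero polynomial. A matrix $\Delta$ is optimal exactly when $p(\Delta,\cdot)$ is a nonzero polynomial in the remaining columns. This proves (a).

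The set $\mathcal E$ is algebraic by (a), and it is proper because $\Delta$ is optimal. Replacing $d$ by $td+z$, with $t\ne0$ and $z\in Z(N)$, changes neither $N_d$ nor the spaces obtained by appending further columns. Together with (1), this proves (b).

If $d\notin\mathcal E$, then $\dim N_d=\nu_{k+1}$, so $d$ is regular for $N$. Now (c) follows from Lemma 1. □

**Example: The gap between $m^*$ and $m_0$**

This example uses the acyclic colourings of Coleman and Cai [5]. Take a full diagonal and $m\ge2$ classes of $s\ge m-1$ variables each. Join every two classes by a path which alternates between them and visits all their variables. Choose the paths so that no variable is an end of more than one. Every variable then has at least $2m-3$ neighbours, so $m_0\ge2m-2$.

Let the columns of $\Delta$ be the indicator vectors of the classes. Then $V\Delta=0$ forces the diagonal of $V$ to vanish, and it forces the entries along each path to vanish one after another. Hence $m^*\le m$.

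No pattern with a full diagonal and $m^*\ge2$ has a larger gap, by the usual count of equations. Let $\Delta$ have $m^*$ columns and $N(\Delta)=\{0\}$. Take a set $W$ of $w$ variables which spans $e$ off-diagonal pairs, and let $\Delta_W$ consist of the corresponding rows. On the matrices of $\Omega$ supported on $W$, the map $V\mapsto V\Delta_W$ is injective. Its image lies in the proper subspace $\{Y:\Delta_W^TY\text{ is symmetric}\}$. Thus $w+e<m^*w$, and some variable has at most $2m^*-3$ neighbours in $W$. Removing such variables in turn gives $m_0\le2m^*-2$. In the example, therefore, $m^*=m$ and $m_0=2m-2$.

### 2.2 Generating the difference pairs

Fix a function $f\in\mathcal C^1(\mathbb R^n)$, a point $x^{(0)}$, a radius $\rho^{(0)}>0$ and an inner product on $\Omega$. Fix also a countable set $\mathcal M\subset[0,\infty)$ containing $0$. The method is applied to $f(x)+c^Tx$ and starts from $B^{(0)}\in\Omega$. Write $g^{(k)}=\nabla f(x^{(k)})+c$, and let $\Delta^{(k)},\Gamma^{(k)}$ hold the first $k$ pairs. Iteration $k=0,1,\dots$ is as follows.

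**Step 1.** Either stop, or find $d$ and $\mu\ge0$ such that

$$(B^{(k)}+\mu I)d=-g^{(k)},\qquad \mu\in\mathcal M\ \text{ or }\ \|d\|_2=\rho^{(k)}, \tag{2}$$

$$B^{(k)}+\mu I\ \text{ is positive definite on }\ Z(N(\Delta^{(k)})). \tag{3}$$

Append the triple $(d,\mu,d^Tg^{(k)})$ to a list, called the *record*.

**Step 2.** Using only the record, choose a step length $\alpha\ne0$ and a radius $\rho^{(k+1)}>0$, and decide whether $x^{(k+1)}=x^{(k)}+\alpha d$ or $x^{(k+1)}=x^{(k)}$.

**Step 3.** Append the pair

$$\delta^{(k+1)}=\alpha d,\qquad \gamma^{(k+1)}=\nabla f(x^{(k)}+\alpha d)-\nabla f(x^{(k)}).$$

Let $B^{(k+1)}$ be the solution of (CPP) nearest to $B^{(k)}$.

All rules are assumed to be Borel measurable. Since $f$ and $x^{(0)}$ are fixed, the record determines the objective along each search line up to a constant. It also determines the actual and predicted reductions. Step 2 therefore admits exact, Armijo and Wolfe line searches, and the usual ratio tests for a trust region.

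Condition (2) covers Newton steps, shifts taken from a fixed sequence, and solutions of the Euclidean trust region subproblem. Condition (3) holds whenever $B^{(k)}+\mu I$ is positive definite. It can thus always be met if $\mathcal M$ is unbounded, and a trust region step can violate it only when the shifted matrix is singular.

Condition (3) is automatic if $f$ is quadratic with positive definite Hessian $A\in\Omega$. In that case $B^{(k)}-A\in N(\Delta^{(k)})$, so the two matrices agree on $Z(N(\Delta^{(k)}))$.

### 2.3 Conditions for a unique B

**Theorem 1** *Let $f\in\mathcal C^1$, $x^{(0)}$ and the rules of the method be fixed. For almost all $(c,B^{(0)})\in\mathbb R^n\times\Omega$, the following hold for every $k\le m^*$ such that the method completes $k$ iterations.*

*(i) $\Delta^{(k)}$ is optimal. In particular, $K$ is positive definite on $\Omega$ when $k=m^*$.*

*(ii) $B^{(k)}$ is nonsingular, unless every solution of the current problem (CPP) is singular.*

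**Proof:** A record $h$ of length $k$ determines $x^{(k)}$, $\rho^{(k)}$, $\Delta^{(k)}$ and $\Gamma^{(k)}$, without further reference to $c$. It therefore determines

$$N=N(\Delta^{(k)}),\qquad R=R(N),\qquad Z=Z(N),$$

and the solution set $\mathcal B$ of (CPP), which is a coset of $N$. For $k=0$ we take $\mathcal B=\Omega$. The method can be continued from any state $(h,c,B)$ with $B\in\mathcal B$. Say that the state *fails* if (i) or (ii) is violated at that state, or at a later one with at most $m^*$ pairs. The failing states form a Borel set.

We prove the following claim by downward induction on $k$.

> If $h$ has length $k\le m^*$ and $\Delta^{(k)}$ is optimal, then for every $\bar c$ the failing pairs $(c,B)$ form a null subset of $(\bar c+R)\times\mathcal B$.

The theorem follows from the case $k=0$ by integrating over the cosets of $R$. For $k=m^*$, the set $\mathcal B$ is a single point and no state fails.

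Let $k<m^*$, so that $r=\dim R\ge1$. The violations of (ii) at the present state form a null set, since the determinant is a polynomial on $\mathcal B$. It remains to consider later failures.

*The possible directions.* Fix $\bar B\in\mathcal B$ and put $\bar g=\nabla f(x^{(k)})+\bar c$. The matrices of $N$ vanish on $Z$ and have their ranges in $R$. Hence, for every $(c,B)\in(\bar c+R)\times\mathcal B$, a pair $(d,\mu)$ chosen in Step 1 satisfies

$$(\bar B+\mu I)d+\bar g\in R,\qquad \bar B+\mu I\text{ is positive definite on }Z. \tag{4}$$

Write $d=y+z$ with $y\in R$ and $z\in Z$. Let $P_Z$ be the orthogonal projector onto $Z$, and let $\bar B_Z$ be the restriction of $P_Z\bar B$ to $Z$. By (1), the first condition in (4) reads

$$(\bar B_Z+\mu I)z=-P_Z(\bar g+\bar By). \tag{5}$$

For each admissible $\mu$, the solutions $d$ thus form an affine space of dimension $r$, parametrized by $y$.

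By (2), the possible pairs $(d,\mu)$ lie in countably many semialgebraic sets $\mathcal D$. There is one for each $\mu\in\mathcal M$, and one consisting of all solutions of (4) with $\|d\|_2=\rho^{(k)}$. With $\mathcal E$ as in Lemma 2, each of these sets satisfies

$$\dim\mathcal D\le r,\qquad \dim\{(d,\mu)\in\mathcal D:d\in\mathcal E\}\le r-1. \tag{6}$$

To see this, note that $d\in\mathcal E$ means $y\in\mathcal E_0$, and that $\dim\mathcal E_0\le r-1$. This proves (6) when $\mu$ is fixed.

For the remaining set, each $\mu$ contributes the intersection of an $r$-dimensional affine space with a sphere, so $\dim\mathcal D\le r$. Divide its points with $y\in\mathcal E_0$ into two parts.

* If $z\ne0$, then for fixed $y$ the norm of the solution of (5) decreases strictly with $\mu$. Since $\|z\|_2^2=(\rho^{(k)})^2-\|y\|_2^2$, the vector $y$ determines $(d,\mu)$. This part has dimension at most $r-1$.
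* If $z=0$, then $y$ lies in the intersection of the cone $\mathcal E_0$ with a sphere about the origin. That intersection is empty or has dimension at most $r-2$. Allowing $\mu$ to vary gives dimension at most $r-1$.

This proves (6).

*A change of variables.* Define the polynomial map

$$\Phi:\mathcal D\times\mathcal B\to(\bar c+R)\times\mathcal B,\qquad \Phi(d,\mu,B)=\bigl(-(B+\mu I)d-\nabla f(x^{(k)}),\ B\bigr).$$

If the method chooses $(d,\mu)\in\mathcal D$ at $(c,B)$, then $(c,B)=\Phi(d,\mu,B)$.

By (6), the points with $d\in\mathcal E$ have a null image. The rest of $\mathcal D$ is a finite union of manifolds of dimension at most $r$. Those of smaller dimension also give null images. On those of dimension $r$, the map $\Phi$ acts between manifolds of equal dimension, and so takes null sets to null sets.

By Fubini's theorem, it now suffices to fix $(d,\mu)\in\mathcal D$ with $d\notin\mathcal E$ and to show that the following set is null in $\mathcal B$:

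$$F=\{B:\text{from }(h,\Phi(d,\mu,B))\text{ the method chooses }(d,\mu)\text{ and the next state fails}\}.$$

*Variations which preserve the step.* Put $N^+=N_d$ and $R^+=R(N^+)$, and let

$$L=\{V\in N:Vd\in R^+\}.$$

Replace $B$ by $B+V$ with $V\in L$. The first component $c$ of $\Phi$ becomes $c-Vd$. Since $d\in Z(N^+)$ and $Vd\in R^+$, equation (1) gives $d^TVd=0$. Hence $d^Tg^{(k)}$ is unchanged.

Choosing $(d,\mu)$ therefore produces the same record $h^+$ throughout $B+L$. The step matrix of $h^+$ is optimal, because $\alpha d\notin\mathcal E$. Let $\Pi$ be the orthogonal projector of $\Omega$ onto $N^+$, and let $B^+$ be the result of Step 3 for $V=0$. The next state is

$$(h^+,\ c-Vd,\ B^++\Pi V).$$

The linear map $V\mapsto(-Vd,\Pi V)$ from $L$ to $R^+\times N^+$ is a bijection. It is injective because $Vd=0$ implies $\Pi V=V$. For surjectivity, Lemma 2(c) allows the first component to be prescribed, and adding an element of $N^+$ then adjusts the second.

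The claim for $k+1$ shows that $F$ meets each coset of $L$ in a null set. By Fubini's theorem, $F$ is null. □

**Example: Tridiagonal Hessian**

An exceptional set is unavoidable. Let $f$ be a strictly convex quadratic and let $\Omega$ be the tridiagonal pattern, for which $m^*=2$. Take the Frobenius inner product, $B^{(0)}=I$, $g^{(0)}=e_1$, $\mu=0$ and $\alpha=1$, and continue while $B^{(k)}$ is nonsingular.

Suppose that the first $k$ steps lie in $\mathrm{span}(e_1,\dots,e_k)$. Entries with both indices greater than $k$ do not occur in (CPP), so they keep their initial values. Thus $B^{(k)}$ is block diagonal with a leading block of order $k+1$. Since $g^{(k)}\in\mathrm{span}(e_1,\dots,e_{k+1})$, the next step lies in this space too. The entry $B_{nn}$ is therefore undetermined until $n$ steps have been taken.

The pairs may also come from a different method. On a quadratic with Hessian $A$ and initial gradient $g$, many methods with preconditioner $H$ take their $j$th step in the span of $u_1,\dots,u_j$, where

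$$u_1=Hg,\qquad u_{j+1}=HAu_j. \tag{7}$$

Steepest descent and conjugate gradients are examples.

**Theorem 2** *Let $H$ be symmetric positive definite. For almost all $(A,g)\in\Omega\times\mathbb R^n$, the matrix $[u_1\dots u_{m^*}]$ is optimal. For these $(A,g)$, any $m^*$ linearly independent steps in the span of its columns make $K$ positive definite on $\Omega$.*

**Proof:** By Lemma 2(a), the exceptional pairs form an algebraic set, so it suffices to find one pair outside it. We construct it inductively. Since $H$ is nonsingular, $g$ can be chosen so that $[u_1]$ is optimal.

Suppose that $[u_1\dots u_k]$ is optimal with $k<m^*$, and put $N^{(j)}=N([u_1\dots u_j])$. Adding $V\in N^{(k-1)}$ to $A$ leaves $u_1,\dots,u_k$ unchanged and adds $HVu_k$ to $u_{k+1}$. By Lemma 2(c), any vector of $HR(N^{(k)})$ can be added in this way.

Since $H$ is positive definite, orthogonal projection maps $HR(N^{(k)})$ onto $R(N^{(k)})$. The component of $u_{k+1}$ in $R(N^{(k)})$ can therefore be moved outside $\mathcal E_0$, which makes $[u_1\dots u_{k+1}]$ optimal.

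The last assertion holds because $N(\Delta)$ depends only on the column space of $\Delta$. □

Call the iteration $x^{(k+1)}=x^{(k)}-(B^{(k)})^{-1}\nabla f(x^{(k)})$, combined with Step 3, the *unit step method*. It continues as long as $B^{(k)}$ is nonsingular, and it does not test (3). For this method the data can be varied in two other ways.

**Theorem 3** *In each of the following cases, the first $m^*$ steps of the unit step method exist and form an optimal matrix.*

*(a) $f$ is a fixed polynomial with a stationary point at which the Hessian is positive definite and lies in $\Omega$, and $(x^{(0)},B^{(0)})$ is outside a null subset of $\mathbb R^n\times\Omega$.*

*(b) $B^{(0)}\in\Omega$ is a fixed positive definite matrix, and $f$ is a quadratic whose Hessian and initial gradient $(A,g)$ are outside a null subset of $\Omega\times\mathbb R^n$.*

**Proof:** Call the data *good* if the conclusion holds. On optimal matrices with $k$ columns, the least squares problem (CPP) has constant rank. On matrices of constant rank, the pseudoinverse is a rational function whose denominator does not vanish [6].

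It follows by induction on $k$ that the data giving $k$ steps with an optimal $\Delta^{(k)}$ form the complement of an algebraic set, on which $x^{(k)}$ and $B^{(k)}$ are rational and continuous. In each case it thus suffices to find one good choice of data.

(a) First let $f$ be quadratic, with positive definite Hessian $A\in\Omega$. Adding $c^Tx$ to $f$ has the same effect on the steps as moving $x^{(0)}$ by $A^{-1}c$. Condition (3) is automatic, and $A$ is a nonsingular solution of every problem (CPP). Theorem 1 therefore supplies good data.

In general, let $x^*$ be the stationary point and put

$$f_\varepsilon(y)=\varepsilon^{-2}\bigl(f(x^*+\varepsilon y)-f(x^*)\bigr).$$

This is a polynomial in $(\varepsilon,y)$, and $f_0$ is a quadratic of the kind just treated. By continuity, good data $(y,B^{(0)})$ for $f_0$ remain good for $f_\varepsilon$ when $\varepsilon\ne0$ is small. The steps for $f$ from $x^*+\varepsilon y$ are $\varepsilon$ times those for $f_\varepsilon$ from $y$. Hence $f$ has good data.

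(b) Put $A=B^{(0)}+\varepsilon E$ with $E\in\Omega$. Let $\Pi_k$ be the orthogonal projector of $\Omega$ onto $N(\Delta^{(k)})$. These spaces are nested, so

$$B^{(k)}=A-\varepsilon\Pi_kE,\qquad g^{(k)}=(A-B^{(k-1)})\delta^{(k)}=\varepsilon(\Pi_{k-1}E)\delta^{(k)}.$$

The scaled steps $u_k=\varepsilon^{1-k}\delta^{(k)}$ define the same projectors and satisfy

$$u_1=-(B^{(0)})^{-1}g,\qquad u_{k+1}=-\bigl(B^{(0)}+\varepsilon(E-\Pi_kE)\bigr)^{-1}(\Pi_{k-1}E)u_k. \tag{8}$$

Consider (8) with $\varepsilon=0$. Adding $V\in N([u_1\dots u_{k-1}])$ to $E$ leaves $u_1,\dots,u_k$ unchanged and adds $-(B^{(0)})^{-1}Vu_k$ to $u_{k+1}$. The induction in the proof of Theorem 2, with $H=(B^{(0)})^{-1}$, therefore gives a pair $(E,g)$ for which $[u_1\dots u_{m^*}]$ is optimal. By continuity, (8) remains well defined and gives an optimal matrix for small $\varepsilon\ne0$. This provides good data. □

### 2.4 Quadratic termination

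Let $f$ be a quadratic with positive definite Hessian $A\in\Omega$ and minimizer $x^*$. Then $A$ solves (CPP), so uniqueness implies $B^{(k)}=A$. Theorems 1 and 3 give the following result, in which the rules of a method are the same for all starting points.

**Corollary** *For every such $f$ and almost all $(x^{(0)},B^{(0)})$, a given method of Section 2.2 has $B^{(m^*)}=A$ if it completes $m^*$ iterations, and the unit step method has $x^{(m^*+1)}=x^*$. The latter also holds for every fixed $x^{(0)}$ and positive definite $B^{(0)}\in\Omega$, for almost all such $f$.*

A method might conceivably reach $x^*$ sooner by learning only the part of $A$ that it needs. We show next that this almost never happens. Lower bounds based on the problems consistent with the observed gradients are classical (Nemirovsky and Yudin [14]). Braverman, Hazan, Simchowitz and Woodworth [3] give a bound of order $n$ for randomized methods on dense problems. The following lemma leads to the exact count for every pattern.

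**Lemma 3** *Let $N'\subseteq N\subseteq\Omega$ be subspaces. Let $A$ be symmetric positive definite, and suppose that $A^{-1}g$ is regular for $N$. Then $(A+V)^{-1}g$ exists and is regular for $N'$ for almost all $V\in N$.*

**Proof:** The exceptional $V$ form an algebraic set, so it suffices to find one $V$ outside it.

Put $e=A^{-1}g$. Choose $y$ close to $e$ and regular for both $N$ and $N'$. Let $z$ be the projection of $e$ onto $Z(N_y)$ in the inner product defined by $A$. Since $y\in Z(N_y)$, we have $\|z-e\|_A\le\|y-e\|_A$. Regularity is an open condition, so $z$ is regular for $N$ when $y$ is close enough to $e$.

Now $N_y\subseteq N_z$, and the two spaces have the same dimension. Hence $N_z=N_y$. Intersecting with $N'$ shows that $z$ is regular for $N'$. By the choice of $z$, equation (1) and Lemma 1,

$$g-Az\in Z(N_y)^\perp=R(N_z)\subseteq Nz.$$

Let $V\in N$ be the solution of least norm of $Vz=g-Az$. The map $V\mapsto Vz$ on $N$ has constant rank for $z$ near $e$, so its pseudoinverse is locally bounded. Thus $V\to0$ as $y\to e$. For $y$ close enough to $e$, the matrix $A+V$ is nonsingular and $(A+V)^{-1}g=z$. □

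**Theorem 4** *Consider any method which starts from a fixed $x^{(0)}$ and chooses $x^{(k+1)}$ as a Borel function of the gradients $g^{(0)},\dots,g^{(k)}$. Let $\Delta^{(k)}$ have the columns $x^{(j)}-x^{(j-1)}$, $1\le j\le k$. For almost all $(A,g^{(0)})$ with $A\in\Omega$ positive definite, and for every $k$,*

$$x^{(k+1)}=x^*\quad\Longrightarrow\quad N(\Delta^{(k)})=\{0\}.$$

*On these problems the method needs at least $m^*+1$ gradient evaluations to produce the minimizer.*

**Proof:** Fix $g=g^{(0)}$ and an index $\ell$, and note that $x^*=x^{(0)}-A^{-1}g$. Put $N^{(k)}=N(\Delta^{(k)})$. Let $F$ be the Borel set of positive definite $A\in\Omega$ for which $x^{(\ell+1)}=x^*$ and $N^{(\ell)}\ne\{0\}$.

A *cell of level $k$* consists of all positive definite $A\in\Omega$ which produce given gradients $g^{(0)},\dots,g^{(k)}$. A nonempty cell is the positive definite part of a coset of $N^{(k)}$, and we use the measure on that coset. The point $x^{(k+1)}$ is constant on the cell, and hence so is $N^{(k+1)}$. Its subcells of level $k+1$ are therefore parallel.

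Call a cell of level $k$ *regular* if it contains an $A$ for which $A^{-1}g$ is regular for $N^{(k)}$. We show by downward induction on $k\le\ell$ that $F$ is null in every regular cell.

Let $k=\ell$. If $N^{(\ell)}=\{0\}$, the cell does not meet $F$. Otherwise put $y=x^{(\ell+1)}-x^{(0)}$. Within the cell, $F$ is given by the linear equation $Ay=-g$. If $F$ is not null, this equation holds on the whole cell. Then $N^{(\ell)}y=\{0\}$, and $y$ is regular for $N^{(\ell)}$. Together these force $N^{(\ell)}=\{0\}$, which is a contradiction.

Let $k<\ell$. By Lemma 3 with $N=N^{(k)}$ and $N'=N^{(k+1)}$, almost every point of a regular cell lies in a regular subcell. The induction hypothesis and Fubini's theorem show that $F$ is null in the cell.

The cell of level $0$ contains every positive definite matrix of $\Omega$. If it is nonempty, fixing one such matrix shows that it is regular for almost all $g$. Integrating over $g$ and taking the union over $\ell$ proves the implication. Finally, $N(\Delta^{(k)})=\{0\}$ requires $k\ge m^*$. □

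By Fubini's theorem, the same conclusion holds with probability one for randomized methods. Differences of function values give no further information, since on a quadratic

$$f(x)-f(x')=\tfrac12\bigl(\nabla f(x)+\nabla f(x')\bigr)^T(x-x').$$

Thus the unit step method attains the least possible number of gradient evaluations on almost every strictly convex quadratic with Hessian in $\Omega$.

## 3 Sparse Jacobian approximations

The proofs use symmetry through (1), and neither Theorem 1 nor Theorem 4 extends to Jacobians.

Let $n\ge4$, and let the pattern consist of the diagonal and the whole last row. Apply the unit step method, with the Frobenius inner product, to $r(x)=A(x-x^*)$, where $A$ is nonsingular and has this pattern. Suppose that $x_i^{(0)}\ne x_i^*$ for all $i<n$, and that $\|B^{(0)}-A\|_F$ is less than the smallest singular value of $A$. These are open conditions. The norm $\|B^{(k)}-A\|_F$ does not increase, so every $B^{(k)}$ is nonsingular.

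The first step determines $A_{ii}$ for $i<n$, and hence $x_i^{(2)}=x_i^*$ for $i<n$. All later steps are multiples of $e_n$. Unless the solution has already been reached, the third step determines $A_{nn}$ and the fourth reaches $x^*$.

The matrix $\Delta$ never has rank greater than three, so the last row of $A$ is never determined. The equations are nevertheless solved with at most four residual evaluations.

## 4 Practical remarks and conclusions

Step 3 needs no new linear algebra. In [8], the normal equations of (CPP) are solved by conjugate gradients starting from the previous approximation. In exact arithmetic this returns the nearest solution, in the Euclidean norm of the stored entries. Unlike the start-up procedure of [8], the method of Section 2.2 uses the whole pattern from the first iteration. The value $m^*$ can be found with probability one from rank computations with a Gaussian matrix $\Delta$.

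For the methods of Section 2.2, an arbitrarily small random perturbation of the initial matrix and the linear term, drawn from a joint density, replaces the independence assumption of [8]. With probability one, (CPP) has a unique solution once $m^*$ steps are completed, and no choice of steps achieves this sooner. On almost all strictly convex quadratics with the given pattern, the resulting termination bound is the best possible for any method using gradients.

Two questions are not settled here. The results concern rank in exact arithmetic and give no bound on the conditioning of $K$. They also concern the phase before any pair is discarded. For a nonquadratic function, they do not show that uniqueness persists when old pairs are replaced by new ones.
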